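# When Can A Prover Replace A Conditional Oracle?

Claude

*Autonomous unpublished manuscript*

## Abstract

Biswas, Bun, Canonne and Sivakumar (ITCS 2026) showed that label-invariant properties of distributions over $[N]$ can be verified with polylogarithmically many *pairwise* conditional queries, given an untrusted prover and $\tilde O(\sqrt N)$ communication. These properties were already known to be easy for testers that condition on *arbitrary* sets. We ask in general which such testers can be replaced by a prover and a pairwise verifier.

We show that every *non-adaptive, tolerant* tester can be replaced, with no symmetry assumption. If the tester makes $q$ queries and stays correct when its input moves by $\eta$ in total variation, the proof system has query and communication complexity $\mathrm{poly}(q,\log N,1/\eta)$. Running time is not bounded.

Neither hypothesis can be dropped. We give an explicit property with a tolerant tester making $O(1)$ queries in *two* rounds, for which every pairwise verifier that makes $q$ queries and receives $c$ bits has $q^2c=\Omega(N^{1/7})$. A second property has a non-adaptive, non-tolerant tester with polylogarithmically many queries, and requires $q+c=N^{\Omega(1)}$. Both lower bounds are unconditional, and hold for statistically sound proofs with private coins and any number of rounds.

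## 1 Introduction

A distribution tester has access to an unknown distribution $\mathcal D$ over a domain of size $N$, and must decide whether $\mathcal D$ has a given property or is far from it. With independent samples alone, even uniformity needs $\Omega(\sqrt N)$ samples. The conditional oracle $\mathtt{Cond}$ of [CFGM13, CRS15] returns a sample conditioned on any set that the tester names, and brings many problems down to $\mathrm{polylog}\,N$ queries. It also asks a great deal of the data source. Its restriction $\mathtt{PCond}$ allows only ordinary samples and conditioning on two points, which amounts to a noisy comparison of their probabilities.

A different way to help a tester is to let it talk to an untrusted prover who knows $\mathcal D$ [CG18, HR22]. Biswas, Bun, Canonne and Sivakumar [BBCS26] combined the two ideas. They showed that some label-invariant properties need $\Omega(N^{1/3})$ $\mathtt{PCond}$ queries to test, while all of them can be verified with $\mathrm{polylog}\,N$ such queries and $\tilde O(\sqrt N)$ communication. Label-invariant properties have polylogarithmic $\mathtt{Cond}$ testers [CFGM13]. So on this class, the prover gives back the queries that were lost by restricting the oracle to pairs.

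If communication is free, this happens for every property: the prover sends $\mathcal D$ and the verifier tests identity [CG18, Nar21]. But that message is as long as the domain. We ask for a replacement that is cheap in both resources.

> *Can a tester that conditions on arbitrary sets be replaced by a verifier that only compares pairs, with queries and communication polynomial in $\log N$ and in the tester's query complexity?*

### 1.1 Our Results

The answer is yes for testers that are both non-adaptive and tolerant, and no in general if either condition is removed. Table 1 summarises the results.

| $\mathtt{Cond}$ Tester | Applies To | Tester's Queries | Queries Plus Communication Of A $\mathtt{PCond}$ Proof |
|---|---|---|---|
| Non-adaptive, tolerant with slack $\eta$ | every such tester | $q$ | $\mathrm{poly}(q,\log N,1/\eta)$ (Theorem 5.1) |
| Two rounds, tolerant | an explicit property | $O(1)$ | $N^{\Omega(1)}$ (Theorem 3.3) |
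| Non-adaptive, not tolerant | an explicit property | $\mathrm{polylog}\,N$ | $N^{\Omega(1)}$ (Theorem 3.9) |

*Table 1: The cost of replacing a conditional oracle by a prover.*

**Theorem 1.1 [Informal Version Of Theorem 5.1].** Suppose a non-adaptive tester with $q$ $\mathtt{Cond}$ queries distinguishes distance at most $\tau_c+\eta$ from distance at least $\tau_f-\eta$ to a property $\Pi$. Then a $\mathtt{PCond}$ proof system distinguishes distance at most $\tau_c$ from distance at least $\tau_f$, with query and communication complexity $\mathrm{poly}(q,\log N,1/\eta)$.

For example, the theorem applies to label-invariant properties of any *marginal* of $\mathcal D$, although the verifier can compare only points of the joint distribution (Corollary 5.4). As a special case, it recovers the verification theorem of [BBCS26] with polylogarithmic communication.

One might expect the simulation to extend to a few rounds of adaptivity at a moderate price. It fails at the second round.

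**Theorem 1.2 [Informal Version Of Theorem 3.3].** For infinitely many $N$, there is an explicit property that has a two-round tolerant $\mathtt{Cond}$ tester with $O(1)$ queries and constant proximity parameters. Every $\mathtt{PCond}$ proof system for it with proximity parameter $1/50$, $q$ queries and $c$ bits from the prover has $q^2c=\Omega(N^{1/7})$.

The proof system in this bound need not be tolerant. The verifier may use private coins, any number of rounds, long messages and unlimited time. The same holds for the last result.

**Theorem 1.3 [Informal Version Of Theorem 3.9].** For infinitely many $N$, there is a property that has a non-adaptive, non-tolerant $\mathtt{Cond}$ tester with $\mathrm{polylog}\,N$ queries, and for which every $\mathtt{PCond}$ proof system with proximity parameter $1/100$ has $q+c=N^{\Omega(1)}$.

### 1.2 Technical Overview

Both directions rest on one asymmetry. A prover can show a pairwise verifier that a set has mass, by exhibiting elements of it. It has no direct way to show that a large set lacks mass.

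**Overestimates:** Following [BBCS26], the verifier first certifies the probabilities of a few points. Comparisons with those points then give it an evaluation oracle for a vector close to $\mathcal D$. With this oracle, a set lower bound protocol in the style of [GS86] stops the prover from overstating the mass of a query set $S$. If the stated mass is nearly exact, the same protocol forces the prover to supply a fair sample from $S$.

**Underestimates:** The prover may still hide part of $S$. This is undetectable when the hidden elements have negligible total mass. We therefore use tolerance to mix $\mathcal D$ with a known distribution $W$, chosen as a log-optimal portfolio [BC88] for the tester's query sets. Then no small amount of hidden mass can affect many queries. The same choice lets the verifier turn an ordinary sample into a query set drawn with a bias towards large mass. The acceptance-ratio identity of [Ben76] equates an average over the tester's sets with an average over these biased sets. Understating masses lowers the first average and raises the second, so the verifier only needs to compare them.

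**The Hard Property:** The distribution lists one line in each non-vertical direction of a finite plane, together with a set of points. The property is that the points avoid the lines. A $\mathtt{Cond}$ tester reads a random line and checks that a random point on it is absent. A prover could try to establish this by showing that every point is either present or on a listed line, and then counting. But a cheating prover can use a few *wild* directions, in which all lines are listed at once. They carry negligible mass and cover the plane.

**Monotonicity And Interpolation:** To show that no protocol does better, we first express the value of any $\mathtt{PCond}$ proof as a monotone function of the support. We smooth the prover's maximisations, as Bouland, Huang, Natarajan, Shalit and Tal [BHNST26] do. We then move continuously from instances whose missing points lie on the lines to instances whose missing points are independent. The value can fall only if listing a line makes the points on it less useful to the prover. By monotonicity, this effect is controlled by the gain from making that direction wild. The average gain is tiny, because many directions are already wild and one execution touches few of them.

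### 1.3 Other Related Work

**Simulating One-Sided Oracles:** Feigenbaum and Fortnow [FF93] introduced the idea of certifying positive answers and checking their frequency. Bogdanov and Trevisan [BT06] extended it to general non-adaptive reductions, and Haitner, Mahmoody and Xiao [HMX10] simulated constant-depth conditional sampling for distributions given by circuits. Theorem 1.1 follows the same strategy for an unknown distribution.

**Lower Bounds For Interactive Proofs:** Proofs of proximity for strings were studied in [RVW13], and [KR15] gave lower bounds under cryptographic assumptions. The softmax and convexity method of [BHNST26] separates BQP from IP relative to an oracle. Wood [Woo26] adapted it to an unconditional lower bound for proofs of proximity. These bounds concern verifiers that read their input directly, and the hard problems have no efficient classical tester. Our hard property has a constant-query tester, so the argument has to exploit the verifier's one-sided access.

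**Non-Adaptive Conditional Sampling:** Polylogarithmic non-adaptive testers are known for uniformity, identity and equivalence [CFGM13, KT19, Kam26]. Adaptive algorithms for mass estimation and histogram learning appear in [CFGM13, AFL26].

## 2 Preliminaries

**General Notation.** We write $\mathcal D[x]$ and $\mathcal D[S]$ for the mass of a point and of a set. Distances between distributions are in total variation. We write $x=(1\pm\gamma)y$ for $|x-y|\le\gamma y$, and $x_+=\max(x,0)$. For a map $h$, the distribution of $h(x)$ for $x\sim\mathcal D$ is $h(\mathcal D)$. A property is *label-invariant* if it is closed under permutations of the domain.

**Oracle Access Models.** On a nonempty set $S$, the oracle $\mathtt{Cond}$ returns $x\in S$ with probability $\mathcal D[x]/\mathcal D[S]$, or $\mathsf{FAIL}$ if $\mathcal D[S]=0$. The oracle $\mathtt{PCond}$ accepts only pairs and the whole domain. Ordinary samples count as queries. An *$r$-round* tester submits its queries in $r$ batches. A *non-adaptive* tester uses one batch.

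**Definition 2.1 [Robust And Tolerant Testers].** A tester for a promise problem $(\Pi_{\mathsf{Yes}},\Pi_{\mathsf{No}})$ is *$\eta$-robust* if it accepts every distribution within $\eta$ of $\Pi_{\mathsf{Yes}}$ and rejects every distribution within $\eta$ of $\Pi_{\mathsf{No}}$, each with probability at least $2/3$. The *$(\tau_c,\tau_f)$-problem* for a property $\Pi$ is to distinguish $d_{\mathrm{TV}}(\mathcal D,\Pi)\le\tau_c$ from $d_{\mathrm{TV}}(\mathcal D,\Pi)\ge\tau_f$. A tester for it is *tolerant* if $\tau_c>0$.

A tester for the $(\tau_c+\eta,\tau_f-\eta)$-problem is thus an $\eta$-robust tester for the $(\tau_c,\tau_f)$-problem.

**Proof Systems.** We use the model of [BBCS26]. A private-coin verifier with $\mathtt{PCond}$ access exchanges self-delimiting messages with a prover who knows $\mathcal D$. On yes-instances, some prover makes it accept with probability at least $2/3$. On no-instances, no prover makes it accept with probability above $1/3$. Both parties have unlimited time, and provers may be taken to be deterministic. In lower bounds we count at least one query and one prover bit.

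### 2.1 Useful Tools

The first tool combines random sets of geometrically decreasing density [CFGM13, KT19] with precision sampling [AKO11].

**Lemma 2.2 [Mass Of A Random Element].** For $\delta\in(0,1/2)$, a non-adaptive algorithm with $\mathrm{poly}(\log N,1/\delta)$ $\mathtt{Cond}$ queries outputs a number $\hat p>0$ that can be coupled with $x^\star\sim\mathcal D$ so that $\hat p=(1\pm\delta)\mathcal D[x^\star]$ with probability $1-O(\delta)$.

*Proof.* Draw independent standard exponentials $E_x$. Let $S_j=\{x:1-e^{-E_x}\le2^{-j}\}$ and $J=\lceil\log_2(N/\delta)\rceil$. For $x\in S_j\setminus S_{j+1}$ of positive mass,
$$\mathcal D[x]=\frac{\mathcal D[x]}{\mathcal D[S_j]}\prod_{l<j}\frac{\mathcal D[S_{l+1}]}{\mathcal D[S_l]}.$$
Query each nonempty $S_j$ with $j<J$ often enough to estimate all these factors to within $\delta^5/(100J)$, with probability $1-\delta$. Let $\hat p_x$ be the product of the estimates if all are at least $\delta^3/4$, and $0$ otherwise. Each nonzero $\hat p_x$ is then $(1\pm\delta^2/10)\mathcal D[x]$. Output the $\hat p_x$ that minimises $E_x/\hat p_x$, or $1$ if all are zero.

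The minimiser $x^\star$ of $E_x/\mathcal D[x]$ has distribution $\mathcal D$. The minimum is a standard exponential, and its gap to the next value is exponential with rate at most $1$. Also, $M_j=2^j\mathcal D[S_j]$ is a nonnegative martingale with $M_0=1$. By these facts and the maximal inequality, the following hold with probability $1-O(\delta)$:

- $S_J$ is empty, the minimum is at most $1/\delta$, and the gap is at least $\delta$.
- $M_j$ never exceeds $1/\delta$, and never reaches $\delta/2$ after falling below $\delta^2$.

Let $x^\star\in S_j\setminus S_{j+1}$. Then $\mathcal D[x^\star]\ge\delta E_{x^\star}\ge\delta2^{-j-1}$, so $M_j\ge\delta/2$ and $M_l\in[\delta^2,1/\delta]$ for all $l\le j$. Every factor for $x^\star$ is therefore at least $\delta^3/2$, and $\hat p_{x^\star}\ne0$. All other values $E_x/\mathcal D[x]$ exceed the minimum by a factor of at least $1+\delta^2$, so the algorithm outputs $\hat p_{x^\star}$. ∎

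**Lemma 2.3 [PCPs Of Proximity, BGHSV06, Din07].** For every Boolean circuit of size $s$, there is a non-adaptive verifier that reads $O(1)$ bits of an input $y$ and of a proof of length $\mathrm{poly}(s)$, with the following guarantees. Every satisfying $y$ has a proof that is always accepted. If $y$ has relative Hamming distance at least $\epsilon$ from all satisfying inputs, then every proof is rejected with probability $\Omega(\epsilon)$.

## 3 Lower Bounds For Pairwise Conditional Verifiers

### 3.1 The Hard Property And Its Tester

Let $m$ be a large power of two, and let $\mathbb F$ be the field of order $p=m^4$. Write each $a\in\mathbb F$ as four digits $a(1),\dots,a(4)\in[m]$. The line with *direction* $\omega$ and *intercept* $a$ is $L_{\omega,a}=\{(x,\omega x+a):x\in\mathbb F\}$. For a vector of intercepts $\mathbf a=(a_\omega)_{\omega\in\mathbb F}$, let $K(\mathbf a)=\bigcup_\omega L_{\omega,a_\omega}$.

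There are two kinds of *slots*: the *digit slots* $(\omega,x,j,v)\in\mathbb F^2\times[4]\times[m]$, and the *points* $i\in\mathbb F^2$. The slot $(\omega,x,j,v)$ is copy $x$ of the statement $a_\omega(j)=v$. A domain element is a slot together with a *tag* in $[m]$, so $N=\Theta(m^{10})$. The mass of a slot is summed over its tags.

We group the domain into *cells*. Each point is a cell. For each $(\omega,x,j)$, the $m$ slots $(\omega,x,j,\cdot)$ form a *digit cell*. To *read* a digit cell is to take one conditional sample from it and report $v$.

**Definition 3.1 [The Kakeya Property].** A distribution is in $\Pi_{\mathrm{Kak}}$ if, for some $\alpha>0$ and $\mathbf a$, the following hold. The slot $(\omega,x,j,v)$ has mass $\alpha$ if $v=a_\omega(j)$, and mass $0$ otherwise. Every point has mass at most $\alpha$, and the points of $K(\mathbf a)$ have mass $0$.

**Lemma 3.2 [Two-Round Tester].** For every constant $\tau_f>0$ there is a constant $\tau_c>0$ such that the $(\tau_c,\tau_f)$-problem for $\Pi_{\mathrm{Kak}}$ has a two-round tester with $O(1)$ $\mathtt{Cond}$ queries.

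*Proof.* Let $C'$ be a uniform digit cell, and define three quantities.

1. Let $C$ be the cell of an ordinary sample. Set $e_1=\mathbb E\big[(\mathcal D[C]-\mathcal D[C'])_+/(\mathcal D[C]+\mathcal D[C'])\big]$.
2. Let $e_2$ be the probability that reads of $(\omega,x,j)$ and $(\omega,x',j)$ do not return the same digit, for uniform $\omega,x,x',j$.
3. For a uniform $\omega$, read its four digits from uniform copies to get $\hat a$. Pick a uniform point $i\in L_{\omega,\hat a}$, and query the union of cell $i$ with $C'$. Let $e_3$ be the probability that a read fails or that the answer is not an element of $C'$.

Each can be estimated to any constant accuracy with $O(1)$ queries in two rounds. For $e_1$, the second round queries $C\cup C'$. Put $e=e_1+e_2+e_3$ and $\epsilon=d_{\mathrm{TV}}(\mathcal D,\Pi_{\mathrm{Kak}})$. It suffices to show that $e=O(\epsilon^{1/4})$ and $\epsilon=O(e)$.

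**Completeness:** Take a nearest member of $\Pi_{\mathrm{Kak}}$, with parameters $\alpha\in[\frac1{5p^2},\frac1{4p^2}]$ and $\mathbf a$. Call a cell *bad* if the two distributions differ on it by more than $\alpha\sqrt\epsilon$ in $\ell_1$. There are at most $10\sqrt\epsilon\,p^2$ bad cells, of total mass at most $4\sqrt\epsilon$. Outcomes that involve no bad cell contribute $O(\sqrt\epsilon)$ to $e$. Sampled cells and uniform digit cells are bad with probability $O(\sqrt\epsilon)$.

It remains to consider a uniform point on a uniform line $L_{\omega,a_\omega}$. Two of these lines meet in exactly one point, so this distribution has collision probability at most $2/p^2$. By Cauchy–Schwarz, the point is bad with probability $O(\epsilon^{1/4})$.

**Soundness:** We may assume $e<1/4$. Let $\alpha$ be a median of the masses of the digit cells, so that $\alpha\le1/(2p^2)$. We have $e_1\ge\frac12\mathbb E_{C'}\sum_C(\mathcal D[C]-\mathcal D[C'])_+$. Restricting $C'$ to the lighter half of the digit cells, or $C$ to the heavier half, gives
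$$\sum_{\text{cells }C}(\mathcal D[C]-\alpha)_+\le4e_1,\qquad\sum_{\text{digit cells }C'}(\alpha-\mathcal D[C'])_+\le4e_1 .$$
In particular $\alpha>0$. Let $a_\omega(j)$ be the most likely digit in a read of a uniform copy. On average a read differs from it with probability at most $e_2$. So the other digit slots have total mass at most $4e_1+2e_2$.

In the third experiment, $\hat a\ne a_\omega$ with probability at most $4e_2$. When $\mathcal D[C']\le\alpha$, the last query misses $C'$ with probability at least $\min(\mathcal D[i],\alpha)/(2\alpha)$. Hence
$$\sum_{i\in K(\mathbf a)}\min(\mathcal D[i],\alpha)\le4\alpha p^2(e_3+4e_2)=O(e).$$
Thus $\mathcal D$ is within $O(e)$ in $\ell_1$ of a nonnegative vector of the form in Definition 3.1. Normalising that vector at most doubles the distance. ∎

**Theorem 3.3 [Two Rounds Cannot Be Simulated].** Every $\mathtt{PCond}$ proof system for the $(0,1/50)$-problem for $\Pi_{\mathrm{Kak}}$, with $q$ queries and $c$ prover bits, has $q^2c=\Omega(N^{1/7})$. This problem has an $\Omega(1)$-robust two-round $\mathtt{Cond}$ tester with $O(1)$ queries.

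The second sentence is Lemma 3.2 with $\tau_f=1/100$. We prove the first in a slightly more general form, which Section 3.4 also uses.

Give every slot above weight $w_\sigma=1$. Allow also some *extra slots*, with positive weights summing to at most $2$, to which members of $\Pi_{\mathrm{Kak}}$ give no mass. For a set $X$ of slots and an assignment $\chi$ of a tag to every slot, let $\mathcal D_{X,\chi}$ put mass $w_\sigma/w(X)$ on $(\sigma,\chi(\sigma))$ for each $\sigma\in X$. Let $X(\mathbf a)$ consist of the digit slots with $v=a_\omega(j)$ and the points outside $K(\mathbf a)$.

**Lemma 3.4 [Main Lower Bound].** For each $\mathbf a$, let $Y(\mathbf a)$ be a set of extra slots. Suppose a $\mathtt{PCond}$ proof system with $q$ queries and $c$ prover bits is complete on all $\mathcal D_{X(\mathbf a)\cup Y(\mathbf a),\chi}$, and sound on all distributions at distance at least $1/50$ from $\Pi_{\mathrm{Kak}}$. If $m$ is large enough, then $q^2c>m^{10/7}$.

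Theorem 3.3 is the case with no extra slots. The proof takes the next two subsections. Assume $q^2c\le m^{10/7}$, so that $q=o(m)$.

### 3.2 Verifiers As Monotone Trees

By padding, the verifier takes exactly $q$ ordinary samples and makes at most $q$ pair queries, and the prover sends exactly $c$ bits, one at a time. Put
$$d=3q,\qquad\beta=100c,\qquad R=2c+2,\qquad Z=(4+1/e)p^2 .$$

Fix $\chi$. An execution *touches* a slot $\sigma$ if $(\sigma,\chi(\sigma))$ is one of its samples or lies in one of its queried pairs. It touches at most $d$ slots. Consider an execution that touches exactly the set $U$. For every $X\supseteq U$, its probability under $\mathcal D_{X,\chi}$ is $w(X)^{-q}$ times a factor independent of $X$. Indeed, each sample contributes $w_\sigma/w(X)$, and each pair contains only touched slots and elements whose mass is zero for every $X$.

Form the tree of transcripts. *Verifier nodes*, starting with the root, branch on the verifier's next message, which may be empty. *Prover nodes* branch on the next bit. After the last bit, a verifier node branches on $U$. A path has at most $R$ nodes.

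Label each leaf with a monomial $\kappa\prod_{\sigma\in U}z_\sigma$. Here $\kappa$ is $(w(X)/Z)^q$ times the probability under $\mathcal D_{X,\chi}$ that the verifier, given the prover's bits on the path, sends the messages on the path, touches exactly $U$, and accepts. This is the same for all $X\supseteq U$. For a prover $P$, let $A_P(z)$ be the sum of the leaves consistent with $P$. It is multilinear with nonnegative coefficients, and for $X'\subseteq X$,
$$A_P(1_{X'})=\Big(\frac{w(X)}Z\Big)^q\Pr_{\mathcal D_{X,\chi}}[\text{the verifier accepts }P\text{ and touches only slots in }X'].\tag1$$

Attach to the root one more leaf, with $\kappa=0.01$ and $U=\emptyset$. Delete subtrees whose leaves are all zero. Define $G_v(z)$ from the leaves up, taking the sum of the children at verifier nodes and their $\ell_\beta$ norm at prover nodes. A norm exceeds the maximum by a factor of at most $2^{1/\beta}$, so at the root
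$$0.01+\max_PA_P(z)\le G(z)\le0.01+1.01\max_PA_P(z).\tag2$$

We work with *levels* $t_\sigma=\ln z_\sigma$, and put $\Phi_v(t)=\ln G_v(e^t)$. Then
$$\Phi_v=\frac1{\beta_v}\ln\sum_{v'\text{ child of }v}e^{\beta_v\Phi_{v'}},$$
where $\beta_v$ is $1$ at verifier nodes and $\beta$ at prover nodes. So every $\Phi_v$ is convex and nondecreasing.

Let $\mathbb P_t$ be the law of a random path from the root that moves from $v$ to its child $v'$ with probability $e^{\beta_v(\Phi_{v'}(t)-\Phi_v(t))}$. Let $U$ be the set at its leaf. The chain rule gives
$$\partial_\sigma\Phi_v(t)=\mathbb P_t[\sigma\in U\mid\text{the path visits }v],\qquad\text{so}\qquad\sum_\sigma\partial_\sigma\Phi_v(t)\le d.\tag3$$
At the root, we write $\Phi$ for $\Phi_v$ and $u_\sigma(t)$ for $\partial_\sigma\Phi(t)$.

**Lemma 3.5 [Stability Of The Path].** Let $t$ and $y$ both lie coordinatewise between $t^-$ and $t^+$. Put $\Delta^+(v)=\Phi_v(t^+)-\Phi_v(t)$ and $\Delta^-(v)=\Phi_v(t)-\Phi_v(t^-)$. For every path $v_0,\dots,v_k$ from the root,
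$$\mathbb P_y[v_k]\ge\mathbb P_t[v_k]\cdot\exp\Big(-\beta\sum_{l<k}\big(\Delta^+(v_l)+\Delta^-(v_{l+1})\big)\Big).$$

*Proof.* By monotonicity, $\Phi_{v_l}(y)-\Phi_{v_l}(t)\le\Delta^+(v_l)$ and $\Phi_{v_{l+1}}(y)-\Phi_{v_{l+1}}(t)\ge-\Delta^-(v_{l+1})$. Substitute these in the transition probabilities and multiply. ∎

### 3.3 Interpolating Between Yes And No Instances

Set $\lambda=2\ln m$, $\theta=1/(qm\lambda)$ and $\delta=10^{-5}/d$. For $s\in[0,1]$, a random *configuration* $\xi$ consists of the following independent choices.

- Each direction $\omega$ has a uniform intercept $a_\omega$. It is *wild* with probability $\theta$, *free* with probability $(1-\theta)s$, and *linked* otherwise.
- Each point $i$ is *deleted* with probability $1-e^{-(1-\theta)s}$.
- Each point has a *base level* $b_i$. It is $0$ with probability $1-\delta$, and otherwise uniform in $[-\lambda,0]$.

The configuration determines levels $t=t(\xi)\in[-\lambda,0]$.

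- The digit slot $(\omega,x,j,v)$ has level $0$ if $\omega$ is wild or $v=a_\omega(j)$, and level $-\lambda$ otherwise.
- A point $i$ has level $-\lambda$ if it is deleted or lies on $L_{\omega,a_\omega}$ for a linked $\omega$. Otherwise it has level $b_i$.
- Extra slots have level $0$.

The random base levels will let us turn an integral over the level of one point into an expectation over $\xi$. Let $F(s)=\mathbb E\,\Phi(t(\xi))$, where $\chi$ is uniform and independent of $\xi$.

**Claim 3.6 [Endpoints].** $F(0)\ge-1/2$ and $F(1)\le-1$.

*Proof.* **Completeness ($s=0$):** Let $X=X(\mathbf a)\cup Y(\mathbf a)$, and obtain $X'$ from $X$ by removing the points with $b_i\ne0$. Then $e^t\ge1_{X'}$. Let $P$ be the honest prover for $\mathcal D_{X,\chi}$.

The honest execution is independent of the base levels and of the tags of slots outside $X$. So on average it touches a slot outside $X'$ with probability at most $2q/m+d\delta=10^{-5}+o(1)$. The weight $w(X)$ has mean $Z+O(p)$. Changing one intercept changes it by $O(p)$, so its variance is $O(p^3)$. Hence $(w(X)/Z)^q\ge1-o(1)$ with probability $1-o(1)$.

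By (1), (2) and Markov's inequality, $G(e^t)\ge0.65$ with probability at least $0.99$. Since always $G\ge0.01$, we get $F(0)\ge0.99\ln0.65+0.01\ln0.01>-1/2$.

**Soundness ($s=1$):** Raise all base levels to $0$, which can only increase $G$. Form a set $X$ by including each slot $\sigma$ independently with probability $e^{t_\sigma}$. Let $\mathrm{val}(X)$ be the best prover's acceptance probability on $\mathcal D_{X,\chi}$. By multilinearity, (1) and (2),
$$\mathbb E\,G\le0.01+1.01\,\mathbb E\big[(w(X)/Z)^q\,\mathrm{val}(X)\big].$$

No direction is linked, so $w(X)-Z$ is at most $2$ plus a sum of three independent terms,
$$\mathrm{Bin}\big(p^2,\tfrac1e+O(\theta+m^{-2})\big)-\tfrac{p^2}e,\qquad4mp\cdot\mathrm{Bin}(p,\theta),\qquad\mathrm{Bin}(4mp^2,m^{-2}).$$
They account for the points, the wild directions and the remaining digit slots. Use $(w/Z)^{2q}\le e^{2q(w-Z)/Z}$, and $\mathbb E\,e^{u\,\mathrm{Bin}(n,\rho)}\le e^{n\rho(u+u^2)}$ for $0\le u\le1$. This gives
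$$\mathbb E\,(w(X)/Z)^{2q}\le\exp\big(O(q\theta m+q/m+q^2/p^2)\big)=1+o(1).$$

The points of $X$ are independent of $\mathbf a$, and $|K(\mathbf a)|$ is concentrated around $(1-1/e)p^2$. So with probability $1-o(1)$, we have $w(X)\le5p^2$ and $X$ contains at least $0.23p^2$ points of $K(\mathbf a)$. In that case take any member of $\Pi_{\mathrm{Kak}}$, with intercepts $\mathbf a'$. If $\mathbf a'$ differs from $\mathbf a$ in at least $p/10$ directions, it gives mass zero to at least $p^2/10$ digit slots of $X$. Otherwise it gives mass zero to at least $0.13p^2$ points of $X$. Thus $\mathcal D_{X,\chi}$ is $1/50$-far from $\Pi_{\mathrm{Kak}}$, and $\mathrm{val}(X)\le1/3$.

Cauchy–Schwarz now gives $\mathbb E\,G\le0.01+1.01/3+o(1)<1/e$. Jensen's inequality gives $F(1)\le-1$. ∎

To bound the derivative of $F$, we define two modifications of $t(\xi)$.

- $t^+_\omega(\xi)$ is the level vector obtained by making $\omega$ wild.
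- $t^-_{\omega,i}(\xi)$ is obtained by lowering to $-\lambda$ all digit slots of $\omega$, and all points other than $i$ on the line through $i$ with direction $\omega$.

Then $t^-_{\omega,i}\le t\le t^+_\omega$. The next quantity measures how much less useful the point $i$ can become when one random direction changes:
$$\mathrm{loss}_i(\xi)=\frac1p\sum_\omega\ \max_{t^-_{\omega,i}\le y\le t^+_\omega}\big(u_i(t)-u_i(y)\big)\ \ge0 .$$

**Claim 3.7 [The Derivative].** $-F'(s)\le\dfrac\lambda\delta\,\mathbb E\sum_i\mathrm{loss}_i(\xi)$.

*Proof.* Write $t^{i\leftarrow r}$ for $t$ with coordinate $i$ set to $r$. Differentiating the product measure gives $F'(s)=(1-\theta)(I_1-I_2)$, where
$$I_1=\sum_\omega\mathbb E\big[\Phi(t\text{ with }\omega\text{ free})-\Phi(t\text{ with }\omega\text{ linked})\big],$$
$$I_2=\sum_i\mathbb E\big[\Phi(t)-\Phi(t^{i\leftarrow-\lambda})\big]=\mathbb E\sum_i\int_{-\lambda}^{t_i}u_i(t^{i\leftarrow r})\,dr .$$

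Let $t^{\omega,a}$ be the level vector obtained by making $\omega$ free with intercept $a$. In the term of $I_1$ for $\omega$, we may average over $a$ in place of $a_\omega$. Making $\omega$ linked then lowers the points of $L_{\omega,a}$ to $-\lambda$. Lower them one at a time in a fixed order, and let $y(\omega,i,r)$ be the vector at the moment when the point $i$ has come down to level $r$. Each point lies on exactly one line with direction $\omega$. Moreover $t^{\omega,a}_i\ge t_i$ and $u_i\ge0$. Therefore
$$I_1\ge\mathbb E\sum_i\int_{-\lambda}^{t_i}\frac1p\sum_\omega u_i\big(y(\omega,i,r)\big)\,dr .$$

Only points with $t_i>-\lambda$ contribute to these integrals. Such a point is neither deleted nor on a linked line. So $t^{i\leftarrow r}=t(\xi^{i,r})$, where $\xi^{i,r}$ is $\xi$ with $b_i$ replaced by $r$. Further,
$$t^-_{\omega,i}(\xi^{i,r})\le y(\omega,i,r)\le t^+_\omega(\xi^{i,r}).$$
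Indeed, all three vectors have level $r$ at $i$, and agree on extra slots and on the digit slots of other directions. On the digit slots of $\omega$, the outer vectors are $-\lambda$ and $0$. On the other points, $t^{\omega,a}$ equals $t^+_\omega$, and $y$ lowers only points that $t^-_{\omega,i}$ also lowers.

It follows that
$$I_2-I_1\le\sum_i\int_{-\lambda}^0\mathbb E\,\mathrm{loss}_i(\xi^{i,r})\,dr\le\frac\lambda\delta\sum_i\mathbb E\,\mathrm{loss}_i(\xi).$$
The last step holds because $b_i$ is uniform in $[-\lambda,0]$ with probability $\delta$. ∎

**Claim 3.8 [The Loss Is Small].** For every $s$ and $\chi$, we have $\mathbb E\sum_i\mathrm{loss}_i(\xi)\le3\beta\lambda Rd^2/(\theta p)$.

*Proof.* Put $\Delta^+_\omega(v)=\Phi_v(t^+_\omega)-\Phi_v(t)$ and $\Delta^-_{\omega,i}(v)=\Phi_v(t)-\Phi_v(t^-_{\omega,i})$. Let $\mathbb E_t$ denote expectation over a path drawn from $\mathbb P_t$. By (3), Lemma 3.5 and the inequality $1-e^{-A-B}\le1-e^{-A}+B$ for $A,B\ge0$,
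$$\sum_i\mathrm{loss}_i(\xi)\le\mathbb E_t\sum_{\text{points }i\in U}\frac1p\sum_\omega\Big(1-e^{-\beta\sum_{v\in\text{path}}\Delta^+_\omega(v)}+\beta\sum_{v\in\text{path}}\Delta^-_{\omega,i}(v)\Big).$$

For a fixed $i$, different directions lower disjoint sets of slots, since their lines meet only at $i$. Convexity and (3) then give $\sum_\omega\Delta^-_{\omega,i}(v)\le\lambda d$ at every node. Hence
$$\sum_i\mathrm{loss}_i(\xi)\le\frac dp\sum_\omega H_\omega+\frac{\beta\lambda Rd^2}p,\qquad H_\omega=\mathbb E_t\Big[1-e^{-\beta\sum_{v\in\text{path}}\Delta^+_\omega(v)}\Big].\tag4$$

We bound $H_\omega$ by passing to the law in which $\omega$ is wild. Write $v'<v$ if $v'$ is a strict ancestor of $v$. Telescope along the path, and apply Lemma 3.5 with $t^-=t$ and $y=t^+=t^+_\omega$:
$$H_\omega=\sum_v\mathbb P_t[v]\,e^{-\beta\sum_{v'<v}\Delta^+_\omega(v')}\big(1-e^{-\beta\Delta^+_\omega(v)}\big)\le\beta\sum_v\mathbb P_{t^+_\omega}[v]\,\Delta^+_\omega(v).$$
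Let $B_\omega$ be the set of digit slots of $\omega$. Making $\omega$ wild raises only slots in $B_\omega\cup L_{\omega,a_\omega}$, each by at most $\lambda$. By convexity, $\Delta^+_\omega(v)\le\langle\nabla\Phi_v(t^+_\omega),\,t^+_\omega-t\rangle$. With (3), this gives
$$H_\omega\le\beta\lambda R\ \mathbb E_{t^+_\omega}\big[\,|U\cap L_{\omega,a_\omega}|+|U\cap B_\omega|\,\big].$$

Now average over $\xi$. The vector $t^+_\omega$ does not depend on $a_\omega$, and parallel lines are disjoint. So the first term in the bracket has mean at most $d/p$. Also, $t^+_\omega$ is distributed as $t$ conditioned on $\omega$ being wild, so
$$\sum_\omega\mathbb E_\xi\,\mathbb E_{t^+_\omega}|U\cap B_\omega|\le\frac1\theta\,\mathbb E_\xi\,\mathbb E_t\sum_\omega|U\cap B_\omega|\le\frac d\theta .$$
Thus $\mathbb E\sum_\omega H_\omega\le\beta\lambda R(d+d/\theta)$, and the claim follows from (4). ∎

*Proof of Lemma 3.4.* The three claims give
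$$\frac12\le F(0)-F(1)\le\frac{3\beta\lambda^2Rd^2}{\delta\theta p}=O\Big(\frac{q^4c^2\log^3m}{m^3}\Big).$$
Since $q^4c^2\le m^{20/7}$, the right-hand side is $o(1)$, a contradiction. ∎

### 3.4 Non-Adaptive Testers Without Tolerance

We now attach a PCP of proximity with negligible mass. Fischer and Fortnow [FF06] used this device to separate tolerant from ordinary testing of strings.

**Theorem 3.9 [Tolerance Is Needed].** For infinitely many $N$ there is a property $\Pi'$ over $[N]$ such that:

1. For every constant $\tau>0$, its $(0,\tau)$-problem has a non-adaptive tester with $\mathrm{polylog}\,N$ $\mathtt{Cond}$ queries.
2. Every $\mathtt{PCond}$ proof system for its $(0,1/100)$-problem, with $q$ queries and $c$ prover bits, has $q+c=N^{\Omega(1)}$.

*Proof.* Let $\mathrm{str}(\mathbf a)$ have one symbol per cell, written with $\log_2m$ bits. The symbol is $a_\omega(j)$ at the digit cell $(\omega,x,j)$, and $1[i\notin K(\mathbf a)]$ at the point $i$. A circuit of size $\mathrm{poly}(m)$ recognises these strings. Let $\pi(\mathbf a)\in\{0,1\}^\ell$ be the proof from Lemma 2.3.

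Add extra slots $(k,b)\in[\ell]\times\{0,1\}$ of weight $1/\ell$ each, and put $Y(\mathbf a)=\{(k,\pi(\mathbf a)_k):k\in[\ell]\}$. A distribution is in $\Pi'$ if, for some $\mathbf a$, its slot masses are proportional to $w$ on $X(\mathbf a)\cup Y(\mathbf a)$ and vanish elsewhere. Members of $\Pi'$ are within $o(1)$ of $\Pi_{\mathrm{Kak}}$, and $N=\mathrm{poly}(m)$. So Lemma 3.4 gives the second statement.

For the tester, let $\gamma$ be a small constant multiple of $\tau$. Treat the extra slots together as one more cell. Let $\alpha$ be the average mass of a digit cell. For a point $i\in\mathbb F^2$, let $\rho_i$ be its conditional mass in its union with the digit cell $(i,1)$. The tester runs three checks, and rejects if a read or an estimate of some $\rho_i$ returns $\mathsf{FAIL}$.

1. Estimate $\alpha$ from ordinary samples, and reject if fewer than $70\%$ fall in digit cells. Apply Lemma 2.2 $O(1/\gamma)$ times to the distribution of the cell of a sample, with accuracy a small multiple of $\gamma$. Reject if an output exceeds $1+\gamma$ times the estimate of $\alpha$.
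2. For $O(1/\gamma)$ uniform digit cells, reject unless two reads agree. For $O(1/\gamma)$ uniform points, estimate $\rho_i$ to within $\gamma$, and reject unless the estimate is within $\gamma$ of $0$ or $1/2$.
3. Run the verifier of Lemma 2.3 $O(\log m/\tau)$ times. Obtain a digit or a proof bit from one conditional sample on its slots. Obtain the symbol of a point by comparing $1/4$ with an estimate of $\rho_i$ from $O(\log m)$ samples. Reuse the answer if a position is requested again.

All queries are non-adaptive. With suitable constants, members of $\Pi'$ pass with probability at least $2/3$.

Suppose $\mathcal D$ is $\tau$-far from $\Pi'$, and each of the first two checks passes with probability at least $1/3$. The first check gives $\alpha=\Theta(p^{-2})$ and $\sum_C(\mathcal D[C]-\alpha)_+=O(\gamma)$. Since the digit cells have average mass $\alpha$, their total deviation from $\alpha$ is also $O(\gamma)$.

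Let $y$ consist of the most likely digit of each digit cell and the bits $1[\rho_i\ge1/4]$. By the second check, a read of a uniform digit cell differs from $y$ with probability $O(\gamma)$, and all but an $O(\gamma)$ fraction of points have $|\rho_i-y_i/2|\le2\gamma$. So the slot masses are within $O(\gamma)+o(1)$ in $\ell_1$ of the vector that puts $\alpha$ on each slot named by $y$. Hence $y$ differs from every $\mathrm{str}(\mathbf a)$ in an $\Omega(\tau)$ fraction of symbols.

Imagine that the third check obtains all positions in advance. With probability $0.9$, the resulting string differs from $y$ in only an $O(\gamma)$ fraction of symbols. As a binary string it is then $\Omega(\tau/\log m)$-far from every $\mathrm{str}(\mathbf a)$. The third check rejects it with probability $0.9$, whatever proof was obtained. ∎

## 4 Certifying An Evaluation Oracle

We turn to the upper bound. Its basic step is a bit-by-bit sampling protocol of the kind used for public-coin emulation (see [GL16]).

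Identify $[N]$ with strings of length $\lceil\log_2N\rceil$. In a *descent*, the verifier reveals a string $x$ one bit at a time. Before each bit, the prover announces a probability that it is $1$. Given the earlier history, these announcements are a function of the prefix. They therefore define a distribution $Q$, and the verifier learns $Q[x]$.

In a *free* descent, the verifier draws each bit with the announced probability, so $x\sim Q$. In a *planted* descent, it reveals a secret sample $x\sim\mathcal D$. If the type of descent is secret, $Q$ is the same for both. An honest prover can match any target distribution to within an additive $\epsilon$ at every point, using $O(\log(N/\epsilon))$ bits per announcement.

The next lemma takes from [BBCS26] the idea of comparing points with a few certified anchors. The two types of descent play the roles of the set lower and upper bound protocols of [GS86, For87].

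**Lemma 4.1 [Evaluation Oracle].** For $\delta\in(0,1)$ there is a $\mathtt{PCond}$ protocol with query and communication complexity $\mathrm{poly}(\log N,1/\delta)$, after which the verifier rejects or holds a function $f:[N]\to\mathbb R_{\ge0}$. It can evaluate $f$ at any point on its own, with $\mathrm{poly}(\log N,1/\delta)$ queries.

1. **Completeness:** With the honest prover, the verifier rejects with probability at most $0.01$.
2. **Soundness:** For every prover, the probability that the verifier does not reject and $\|f-\mathcal D\|_1>\delta$ is at most $0.01$.

*Proof.* It suffices to achieve error $O(\delta)$ for small $\delta$. The verifier draws $k=O(\log(N/\delta)/\delta)$ anchors $y_j\sim\mathcal D$. Put $\gamma=\delta^2/k$.

Call a point *light* if its mass is below $\delta/N$. The other points fall into $O(\log(N/\delta))$ dyadic classes by mass. A class of mass $\rho$ contains no anchor with probability $(1-\rho)^k\le1/(k\rho)$. So with probability $0.998$, the classes without an anchor have total mass at most $\delta$, and every anchor has mass at least $1/(1000kN)$.

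Let $r_j(x)$ estimate $\mathcal D[x]/\mathcal D[y_j]$ from $O(\log(Nk)/\gamma^2)$ pair queries, with $r_j(y_j)=1$. These estimates are computed on demand and stored, so we may regard them as fixed in advance. With probability $0.999$, every estimate in $[1/3,3]$ has relative error at most $\gamma$, and every true ratio in $[1/2,2]$ has its estimate in $[1/3,3]$.

Let $B_j$ be the set of $x$ for which $j$ is the first index with $r_j(x)\in[1/3,3]$. These sets are disjoint, and their non-light points have total mass at least $1-2\delta$. The protocol continues as follows.

1. The verifier sends the anchors, and the prover claims their masses $\tilde p_j$. For $x\in B_j$, put $f_0(x)=\tilde p_jr_j(x)$.
2. They run $M=O(\log k/\gamma^2)$ descents, each free or planted according to a secret fair coin. A descent is a *hit for $j$* if it ends at $x\in B_j$ with $Q[x]=(1\pm4\gamma)f_0(x)$. Let $\hat a_j$ and $\hat b_j$ be $2/M$ times the numbers of planted and free hits for $j$.
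3. The verifier rejects unless $\sum_j\hat a_j\ge1-3\delta$ and $|\hat a_j-\hat b_j|\le10\gamma$ for all $j$. It sets $f=f_0$ on the sets $B_j$ with $\hat a_j\ge\delta/k$, and $f=0$ elsewhere.

Let $Q_l$ be the prover's distribution in descent $l$, and let $H_{l,j}\subseteq B_j$ be the set of endpoints that would be hits for $j$. Both are determined before the coin is tossed. Let $a_j$ and $b_j$ be the averages over $l$ of $\mathcal D[H_{l,j}]$ and $Q_l[H_{l,j}]$. By Azuma's inequality, with probability $0.999$ all $\hat a_j$ and $\hat b_j$ are within $\gamma$ of $a_j$ and $b_j$.

Put $\rho_j=\tilde p_j/\mathcal D[y_j]$. Then $f_0=(1\pm\gamma)\rho_j\mathcal D$ on $B_j$, and so
$$b_j=(1\pm6\gamma)\rho_ja_j.\tag5$$

**Completeness:** The honest prover ensures $\rho_j=1\pm\gamma$, and $Q_l[x]=(1\pm\gamma)\mathcal D[x]$ at non-light points. Every non-light point of $B_j$ is then a hit, so $\sum_ja_j\ge1-2\delta$. By (5), $|a_j-b_j|\le8\gamma$. Both checks pass.

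**Soundness:** Suppose the checks pass. Each retained $j$ has $a_j\ge\delta/(2k)$ and $|a_j-b_j|\le12\gamma$. So (5) gives $\rho_j=1\pm O(\delta)$, and $f=(1\pm O(\delta))\mathcal D$ on $B_j$. Since $\mathcal D[B_j]\ge a_j$, the retained sets have total mass at least $1-4\delta-k\gamma$. Hence $\|f-\mathcal D\|_1=O(\delta)$. ∎

## 5 Interactive Proofs For Non-Adaptive Testers

**Theorem 5.1 [Simulation Theorem].** Let $\eta\in(0,1/2)$. Every promise problem over $[N]$ that has an $\eta$-robust non-adaptive tester with $q$ $\mathtt{Cond}$ queries has a $\mathtt{PCond}$ proof system with query, communication and round complexity $\mathrm{poly}(q,\log N,1/\eta)$.

After halving $\eta$, we may assume that the tester $T$ is $2\eta$-robust. We need two preparations. The first gives its query sets short names, by the argument of [New91].

**Lemma 5.2 [Few Query Tuples].** There is a list of $\mathrm{poly}(N,q,1/\eta)$ tuples $(S_1,\dots,S_q)$ with the following property. On every distribution whose masses are all at least $\eta/(4N)$, running $T$ on a uniform tuple from the list changes its acceptance probability by at most $0.01$.

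*Proof.* Round each mass up to a power of $1+1/(1000q)$. For any fixed tuple, this changes the acceptance probability by at most $0.002$. There are $O(q\log(N/\eta))^N$ rounded vectors. By Hoeffding's inequality and a union bound, some list of $O(N\log(q\log(N/\eta)))$ tuples is accurate to $0.005$ on all of them. ∎

Let $\mu$ be the distribution of $S_j$ for a uniform tuple from the list and a uniform $j\in[q]$.

**Lemma 5.3 [Reference Distribution].** There is a distribution $W$ such that, for all $x$,
$$W[x]\ge\frac1{2N}\qquad\text{and}\qquad\mathbb E_{S\sim\mu}\Big[\frac{1[x\in S]}{W[S]}\Big]\le2 .$$

*Proof.* Maximise $\mathbb E_\mu\ln W[S]+\frac1N\sum_x\ln W[x]$ over the simplex. The maximum is interior, so $\mathbb E_\mu\big[1[x\in S]/W[S]\big]+1/(NW[x])$ has the same value for all $x$. Multiplying by $W[x]$ and summing shows that this value is $2$. ∎

The list and $W$ depend only on $T$ and $\eta$. Put
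$$\mathcal D'=(1-\eta)\mathcal D+\eta W,\qquad r(S)=\frac{\mathcal D'[S]}{W[S]},\qquad\nu[S]=\frac{\mu[S]\,r(S)}2 .$$
Then $r(S)\ge\eta$, and $\mathbb E_\mu r(S)\le2$ by Lemma 5.3.

The verifier can sample from the sub-probability measure $\nu$ with one ordinary sample. It draws $x\sim\mathcal D'$, and then picks each $S\ni x$ with probability $\mu[S]/(2W[S])$. With the remaining probability, it picks no set. The protocol checks the identity
$$\mathbb E_{S\sim\mu}\Big[\frac{r(S)}{1+r(S)}\Big]=\sum_S\nu[S]\,\frac2{1+r(S)} .\tag6$$

> **Proof System For A Non-Adaptive Tester**
>
> **Common Input:** $T$, the list and $W$. Set $\zeta=\eta/(10^5q^3)$, let $\gamma$ be a small constant multiple of $\zeta$, and set $\delta=\eta\gamma^5/2$.
>
> **Setup:** Run Lemma 4.1 with accuracy $\delta$, and put $g=(1-\eta)f+\eta W$.
>
> **Subroutine $\mathtt{Weigh}(S)$:** The prover claims a mass $\tilde a>0$ for $S$. Call a descent ending at $x$ *valid* if $x\in S$ and $\tilde a\,Q[x]\le(1+\gamma)g(x)$. Run $\lceil\gamma^{-2}\rceil$ free descents. Return $\tilde a$ if all are valid, and $0$ otherwise.
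>
> **Trials:** Repeat the following $O(\zeta^{-2})$ times in sequence.
>
> 1. The verifier names a uniform tuple $(S_1,\dots,S_q)$, and obtains $A_j=\mathtt{Weigh}(S_j)$ for each $j$. It sets $X=\frac1q\sum_j\frac{A_j}{A_j+W[S_j]}$.
> 2. For each $j$, it runs one more free descent, ending at $x_j$. It sets $V=1$ if all $A_j>0$, each descent is valid for its set and claim, and $T$ accepts the answers $x_1,\dots,x_q$. Otherwise $V=0$.
> 3. It draws and names $S\sim\nu$, obtains $A=\mathtt{Weigh}(S)$, and sets $Y=\frac{2W[S]}{A+W[S]}$. If no set is drawn, $Y=0$.
> 4. The score of the trial is $V-(Y-X)/\zeta$.
>
> **Final Output:** Accept if the setup did not reject and the average score is at least $1/2$.

*Proof of Theorem 5.1.* Condition on a function $f$ with $\|f-\mathcal D\|_1\le\delta$. The normalisation of $g$ is within $2\eta$ of $\mathcal D$, and its masses are at least $\eta/(4N)$. By robustness and Lemma 5.2, $T$ accepts it with probability at least $0.65$ on yes-instances and at most $0.35$ on no-instances.

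Put $\mathrm{err}(S)=\sum_{x\in S}|g(x)-\mathcal D'[x]|/\mathcal D'[S]$, and call $S$ *accurate* if $\mathrm{err}(S)\le\gamma^4$. Lemma 5.3 gives $\mathbb E_\mu\,\mathrm{err}(S)\le2\delta/\eta$ and $\sum_S\nu[S]\,\mathrm{err}(S)\le\delta$. So inaccurate sets have measure at most $\gamma$ under both $\mu$ and $\nu$. Let $B$ be the common value of the two sides of (6).

**Completeness:** The honest prover claims $\mathcal D'[S]$, and takes $Q$ to be $\mathcal D'$ conditioned on $S$. It rounds both to relative error $\gamma/10$, keeping $Q$ supported on $S$. This needs $O(\log(N/\gamma))$ bits per number, since $\mathcal D'[x]\ge\eta/(2N)$.

An endpoint $x$ is then invalid only if $g(x)<(1-\gamma/4)\mathcal D'[x]$. For accurate $S$, this has probability $O(\gamma^3)$. So $\mathtt{Weigh}(S)$ returns the claim with probability $1-O(\gamma)$. Moreover, $Q$ is within $O(\gamma)$ of $g$ conditioned on $S$. Hence $\mathbb EX$ and $\mathbb EY$ are both $B\pm O(\gamma)$, and $\mathbb EV\ge0.65-O(q\gamma)$. The expected score is at least $0.6$.

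**Soundness:** Fix a prover and the history before a trial. A free descent is valid with probability at most $(1+\gamma)g(S)/\tilde a$, where $g(S)=\sum_{x\in S}g(x)$. If $S$ is accurate and $\tilde a>(1+3\gamma)\mathcal D'[S]$, this is at most $1-\gamma$. So on an accurate set, $\mathtt{Weigh}(S)$ returns more than $(1+3\gamma)\mathcal D'[S]$ with probability at most $\gamma$.

Let $\phi(r)=r/(1+r)$, and measure the prover's understatement by
$$H=\frac1q\sum_j\Big(\phi(r(S_j))-\phi\big(A_j/W[S_j]\big)\Big)_+ .$$
The bound on overstatements gives $\mathbb EX\le B-\mathbb EH+O(\gamma)$ and $\mathbb EY\ge B-O(\gamma)$. Therefore
$$\mathbb EH\le\mathbb E[Y-X]+O(\gamma).\tag7$$

We bound $\mathbb EV$ by distinguishing three outcomes of Step 1.

- *Some $S_j$ is inaccurate or has $r(S_j)>200q$.* By Markov's inequality, this has probability at most $q\gamma+0.01$.
- *Otherwise, some $A_j$ is below $(1-\frac1{100q})\mathcal D'[S_j]$.* Put $r=r(S_j)\in[\eta,200q]$. Concavity of $\phi$ gives $H\ge\frac1{100q^2}\cdot\frac r{(1+r)^2}\ge\zeta$. So this case has probability at most $\mathbb EH/\zeta$.
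- *Neither holds.* Given the past, each valid endpoint $x$ of the $j$th descent in Step 2 has probability at most
$$\frac{(1+\gamma)g(x)}{A_j}\le\frac{(1+\gamma)(1+\gamma^4)}{1-1/(100q)}\cdot\frac{g(x)}{g(S_j)} .$$
So every valid tuple of answers is at most $1.02$ times as likely as under conditional sampling from $g$. This case contributes at most $1.02\cdot0.35$ to $\mathbb EV$.

Adding these and using (7), the expected score is at most $0.37+O(\gamma/\zeta)\le0.4$.

Scores have absolute value $O(1/\zeta)$. By Azuma's inequality, their average falls on the correct side of $1/2$ with probability $0.99$ in both cases. With the errors of Lemma 4.1, the total error is below $1/3$.

**Complexity:** A tuple or a set is named with $O(\log(Nq/\eta))$ bits. After the setup, there are $O(q\gamma^{-2}\zeta^{-2})$ descents, and each needs one evaluation of $f$. All costs are $\mathrm{poly}(q,\log N,1/\eta)$. ∎

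### 5.1 Label-Invariant Properties Of Marginals

**Corollary 5.4.** Let $h:[N]\to[N']$ be a known map with $N'\le N$, let $\Pi$ be a label-invariant property over $[N']$, and let $\tau_c<\tau_f$. With $\mathtt{PCond}$ access to $\mathcal D$, the $(\tau_c,\tau_f)$-problem for $h(\mathcal D)$ and $\Pi$ has a proof system with query and communication complexity $\mathrm{poly}(\log N,1/(\tau_f-\tau_c))$.

*Proof.* Put $\mathcal P=h(\mathcal D)$. A conditional query $S$ to $\mathcal P$ is the query $h^{-1}(S)$ to $\mathcal D$, and applying $h$ does not increase distances. By Theorem 5.1, it suffices to estimate $d_{\mathrm{TV}}(\mathcal P,\Pi)$ to within $O(\delta)$ with $\mathrm{poly}(\log N,1/\delta)$ non-adaptive queries.

Let $n_{\mathcal P}(t)=|\{x:\mathcal P[x]>t\}|$. Matching masses in sorted order shows that
$$d_{\mathrm{TV}}(\mathcal P,\Pi)=\inf_{\mathcal P^*\in\Pi}\frac12\int_0^1|n_{\mathcal P}(t)-n_{\mathcal P^*}(t)|\,dt .$$
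So it is enough to learn $n_{\mathcal P}$ in $L_1$. Let $\psi_v$ be the uniform density on $[0,v)$. Then $n_{\mathcal P}=\mathbb E_{x\sim\mathcal P}\,\psi_{\mathcal P[x]}$.

An average of $k$ independent copies of $\psi_{\mathcal P[x]}$ has expected error at most $\min(2N,1/(t\sqrt k))$ at $t$. For $k=\lceil\ln^2(N/\delta)/\delta^2\rceil$, this integrates to $O(\delta)$. Replacing each $\mathcal P[x]$ by the output of Lemma 2.2 adds $O(\delta)$ to the expected $L_1$ error. Markov's inequality finishes the proof. ∎

## 6 Conclusion And Open Problems

A prover and pairwise comparisons can replace every non-adaptive tolerant conditional tester, with polynomial overhead in queries and communication. No such replacement exists for all two-round tolerant testers, or for all non-adaptive testers. Several questions remain.

1. We did not optimise the exponent in Theorem 3.3. How costly can $\mathtt{PCond}$ verification be for a property with a constant-query tolerant $\mathtt{Cond}$ tester?
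2. Theorem 5.1 uses many rounds and a prover who knows $\mathcal D$. Can it be achieved in constantly many rounds, or with a prover who makes only $\mathrm{poly}(q,\log N,1/\eta)$ conditional queries?
3. Our results concern classes of testers. Is there a characterisation of the individual properties that have polylogarithmic $\mathtt{PCond}$ proofs?

## References

- [AFL26] T. Adar, E. Fischer, A. Levi. Optimal mass estimation in the conditional sampling model. arXiv:2503.12518.
- [AKO11] A. Andoni, R. Krauthgamer, K. Onak. Streaming algorithms via precision sampling. FOCS 2011.
- [BBCS26] A. Biswas, M. Bun, C. Canonne, S. Sivakumar. Interactive proofs for distribution testing with conditional oracles. ITCS 2026.
- [BC88] R. Bell, T. Cover. Game-theoretic optimal portfolios. Management Science, 1988.
- [Ben76] C. Bennett. Efficient estimation of free energy differences from Monte Carlo data. J. Comput. Phys., 1976.
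- [BGHSV06] E. Ben-Sasson, O. Goldreich, P. Harsha, M. Sudan, S. Vadhan. Robust PCPs of proximity, shorter PCPs, and applications to coding. SIAM J. Comput., 2006.
- [BHNST26] A. Bouland, A. Huang, A. Natarajan, I. Shalit, A. Tal. BQP ⊆ IP does not relativize. arXiv:2609.25680.
- [BT06] A. Bogdanov, L. Trevisan. On worst-case to average-case reductions for NP problems. SIAM J. Comput., 2006.
- [CFGM13] S. Chakraborty, E. Fischer, Y. Goldhirsh, A. Matsliah. On the power of conditional samples in distribution testing. ITCS 2013.
- [CG18] A. Chiesa, T. Gur. Proofs of proximity for distribution testing. ITCS 2018.
- [CRS15] C. Canonne, D. Ron, R. Servedio. Testing probability distributions using conditional samples. SIAM J. Comput., 2015.
- [Din07] I. Dinur. The PCP theorem by gap amplification. J. ACM, 2007.
- [FF93] J. Feigenbaum, L. Fortnow. Random-self-reducibility of complete sets. SIAM J. Comput., 1993.
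- [FF06] E. Fischer, L. Fortnow. Tolerant versus intolerant testing for Boolean properties. Theory of Computing, 2006.
- [For87] L. Fortnow. The complexity of perfect zero-knowledge. STOC 1987.
- [GL16] O. Goldreich, M. Leshkowitz. On emulating interactive proofs with public coins. ECCC, 2016.
- [GS86] S. Goldwasser, M. Sipser. Private coins versus public coins in interactive proof systems. STOC 1986.
- [HMX10] I. Haitner, M. Mahmoody, D. Xiao. A new sampling protocol and applications to basing cryptographic primitives on the hardness of NP. CCC 2010.
- [HR22] T. Herman, G. Rothblum. Verifying the unseen: interactive proofs for label-invariant distribution properties. STOC 2022.
- [Kam26] G. Kamath. Tight bounds for equivalence testing with non-adaptive conditional samples. arXiv:2610.11145.
- [KR15] Y. Kalai, R. Rothblum. Arguments of proximity. CRYPTO 2015.
- [KT19] G. Kamath, C. Tzamos. Anaconda: a non-adaptive conditional sampling algorithm for distribution testing. SODA 2019.
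- [Nar21] S. Narayanan. On distribution testing in the conditional sampling model. arXiv:2007.09895.
- [New91] I. Newman. Private vs. common random bits in communication complexity. Inf. Process. Lett., 1991.
- [RVW13] G. Rothblum, S. Vadhan, A. Wigderson. Interactive proofs of proximity: delegating computation in sublinear time. STOC 2013.
- [Woo26] K. Wood. Quantum interactive proofs of proximity. arXiv:2611.08858.
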